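# WHEN FEEDBACK DETERMINES REWARD: THE QUERY BUDGET THAT IDENTIFIES POOL-DEPENDENT UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A searcher that learns from experience normally sees what it earned. In active search with pool-dependent utility it does not: queries return energies, while reward is decided by the convex hull of a pool that is never completed. We ask how large the per-system budget $B$ must be before the feedback from many searches determines their reward, with no model of the energies. For $n$ candidates, $d$ chemical elements and accuracy $\epsilon$, the answer is $\Theta(\sqrt{n\Lambda})$, capped at $n$, where $\Lambda\approx d+\log(1/\epsilon)$. Above this threshold, a random audit of unqueried candidates estimates the number of revoked discoveries with relative bias $\epsilon$, for every search policy and every energy vector. Below it, unlimited data do not identify even one terminal-success probability. From the threshold up to a constant fraction of the pool, the number of systems required is $\exp(\Theta(n\Lambda/B))$. The same threshold governs learning to search. With unlimited experience, worst-case regret per query tends to zero when $B/\sqrt{nd}\to\infty$ and to one when $B/\sqrt{nd}\to0$.

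## 1 INTRODUCTION

Search policies are usually improved and compared by counting their successes. In the pool-dependent active search of Anonymous (2027), the searcher cannot make this count. A query reveals one structure's energy, and the structure is a discovery only if it lies on the hull of the whole pool. That paper calibrates and scores its policies on a benchmark in which every target energy is already known. A laboratory that stops after $B$ calculations per chemical system has no such labels.

Can the reward be recovered from the feedback? Within one system it cannot, since a single unqueried candidate may revoke every apparent discovery. Across many systems, however, different searches expose different parts of the pool. We ask when these partial views determine expected terminal utility, and how many are needed.

When all candidates share one composition, stability means having the lowest energy. The threshold at constant accuracy is then known to be of order $\sqrt n$ (Linial & Nisan, 1990; Chierichetti et al., 2024). With $d$ elements, a discovery can be revoked by a mixture of up to $d$ phases, none of which is harmful alone. Short witnesses do not by themselves preserve the square-root law. The event that two candidates have equal values has a witness of size two, yet it requires a budget of order $n^{2/3}$ (Aaronson & Shi, 2004). The answer for hulls therefore has to come from their geometry.

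There are three results. First, we construct an audit that estimates the revocations of any search with $O(\sqrt{n\Lambda})$ further queries. It is a fixed signed combination of hull labels on subsets of the audited candidates. Second, we prove that its budget and its sample-size exponent are optimal up to absolute constants, jointly in $n$, $d$ and $\epsilon$. Third, we show that the threshold affects decisions. Below it, a learner with unlimited experience can fail on almost every query, even though greedy search with the true prior succeeds on almost every query.

## 2 Search without Terminal Labels

### 2.1 Hull labels and revocations

We use the finite-pool model of Anonymous (2027). The pool $C$ has $n$ candidates. Candidate $x$ has a hidden energy $e_x$ and a known composition $c_x$ in the simplex $\Delta=\{c\in\mathbb R_{\ge0}^d:\sum_i c_i=1\}$. The reference set $\mathcal R^0$ consists of the $d$ elements at energy zero, and the tolerance $\tau\ge0$ is fixed. For $A\subseteq C$, define

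$$\ell_A(c)=\min\Big\{\sum_{z\in\mathcal R^0\cup A}\lambda_ze_z:\ \lambda\ge0,\ \sum_z\lambda_zc_z=c\Big\},\qquad Y_x(A)=\mathbf 1\{e_x\le \ell_{A\setminus\{x\}}(c_x)+\tau\}.\tag{1}$$

The label $Y_x(A)$ is nonincreasing in $A$, and the terminal label is $Y_x=Y_x(C)$. After a search has queried $S$, its selected-history confirmations and its terminal utility are

$$F=\sum_{x\in S}Y_x(S),\qquad T=\sum_{x\in S}Y_x(C).$$

The searcher knows $F$. What it lacks is the revocation count $F-T$.

Under a prior $P$ on energy vectors, write $p_P(x)=\Pr(Y_x=1)$ and $V^\pi(P)=\mathbb E[T]$ for a policy $\pi$. Let $V_B^\star(P)$ be the optimal value with $B$ queries. The greedy policy of Anonymous (2027), *Delta-Hull*, always queries a candidate with the largest posterior probability of $Y_x=1$.

### 2.2 What campaigns reveal

A *campaign* draws a fresh energy vector from an unknown prior $P$ and makes at most $B$ adaptive queries. A *learner* runs a sequence of campaigns and may use randomness and all earlier observations.

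Call two distributions *$B$-equivalent* if every set of $B$ coordinates has the same law under both. No learner can distinguish $B$-equivalent priors. Indeed, for a deterministic strategy, the event that it queries $x_1,\dots,x_B$ and receives answers in a given set depends only on those coordinates. Conversely, nonadaptive campaigns sample every $B$-coordinate marginal. Unlimited experience therefore reveals exactly the $B$-equivalence class of $P$.

Let $N^\star(n,d,B,\epsilon)$ be the least $N$ with the following property. For every pool and candidate $x$, some learner using $N$ campaigns estimates $p_P(x)$ within $\epsilon$, with probability at least $2/3$, under every $P$. Throughout, $[m]=\{1,\dots,m\}$ and

$$\Lambda=d+\lceil\ln(1/\epsilon)\rceil,\qquad 0<\epsilon<1.$$

## 3 Conditions for Identifying Terminal Utility

**An order-statistic representation.** For $d\le k\le m$, the $d$-th smallest member of a uniform $k$-subset of $[m]$ has law

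$$\sigma_k^m(w)=\binom{w-1}{d-1}\binom{m-w}{k-d}\Big/\binom mk,\qquad w\in[m].\tag{2}$$

On average over subsets, every hull label behaves like a function of this one statistic.

**Proposition 1 (Revocation profile).** *Fix the energies, a candidate $x\in S$, and a set $U\subseteq C\setminus S$ of size $m\ge d$. Put $\rho(A)=1-Y_x(S\cup A)$. There are $\theta_d,\dots,\theta_m\in[0,1]$ with $\theta_d=\rho(U)$ such that, for all $d\le k\le m$,*

$$\binom mk^{-1}\sum_{A\subseteq U,\ |A|=k}\rho(A)=\sum_{w=d}^m\theta_w\,\sigma_k^m(w).\tag{3}$$

This is a labelled form of the classical count of linear-programming bases (Clarkson, 1993; Gärtner & Welzl, 2001). Appendix A.1 proves it without assuming general position. It reduces our problem to extracting the endpoint $\theta_d$ from averages over small subsets.

**Auditing revocations.** Let $U=C\setminus S$ and $m=|U|\ge1$. The number of confirmations revoked by $A\subseteq U$ is

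$$Z(A)=\sum_{x\in S}\big(Y_x(S)-Y_x(S\cup A)\big),$$

so $Z(U)=F-T$. An *audit* queries a uniform $q$-subset $Q\subseteq U$ and reports

$$\widehat Z=\sum_{k=d}^K a_k\binom qk^{-1}\sum_{A\subseteq Q,\ |A|=k}Z(A).\tag{4}$$

**Theorem 1 (A square-root audit).** *Let $K=\lceil5\sqrt{m\Lambda}\,\rceil\le q\le m$. There are weights $a_d,\dots,a_K$, depending only on $(m,d,\epsilon)$, such that for every pool, every energy vector and every queried set $S$,*

$$\big|\mathbb E_Q\widehat Z-(F-T)\big|\le\epsilon\,(F-T),\qquad |\widehat Z|\le e^{144\,m\Lambda/q}\,(F-T).\tag{5}$$

By comparison, the unweighted count $Z(Q)$ overlooks a lone revoking candidate with probability $1-q/m$. The proof of Theorem 1 is in Appendix A.2.

*Proof intuition.* By Eq. (3), it suffices to make $\sum_ka_k\sigma_k^m$ close in $\ell_1$ to a point mass at $w=d$. These combinations are polynomials in $w$. We use a difference operator whose degree-$k$ eigenpolynomial has eigenvalue about $k^2$, but whose norm on the first $O(\Lambda)$ points is only $O(m\Lambda)$. A point mass at $d$ therefore has exponentially little weight beyond degree $O(\sqrt{m\Lambda})$. The magnitude bound comes from the singular values of subsampling on these polynomials.

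**Matching lower bounds.** Neither the budget nor the exponent can be improved beyond constants, even by adaptive learners that use the numerical energies.

**Theorem 2 (Budget and sample size).** *There are absolute constants $\kappa_1,\kappa_2>0$ such that the following holds for $d\ge2$, $0<\epsilon\le1/3$ and $1\le B\le\kappa_1n$.*

*(a) If $B\le\kappa_1\sqrt{n\Lambda}$, some pool has two $B$-equivalent priors whose values of $p_P(x)$ differ by more than $2\epsilon$. Hence $N^\star=\infty$.*

*(b) If $B\ge\kappa_2\sqrt{n\Lambda}$, then*

$$e^{\kappa_1n\Lambda/B}\le N^\star(n,d,B,\epsilon)\le e^{\kappa_2n\Lambda/B}.\tag{6}$$

The construction surrounds a target with pairs of competitors. Each active pair imposes one linear equation on the slope of a supporting plane. The slope has $d-1$ degrees of freedom, so the target survives exactly when fewer than $d$ pairs are active. Known hard distributions for counting then transfer to hulls.

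**Learning to search.** A probability could be unidentified while the best action is still clear. In the worst case, however, estimation and decision have the same threshold.

**Theorem 3 (Regret with unlimited experience).** *For each $\gamma\in(0,1)$ there are $\kappa_1(\gamma),\kappa_2(\gamma)>0$ such that the following holds for $2\le d\le n$ and $1\le B\le n$.*

*(a) If $B\ge\kappa_2(\gamma)\sqrt{nd}$, then for every pool and every $B$-equivalence class, one $B$-query policy $\pi$ satisfies $V^\pi(P)\ge V_B^\star(P)-\gamma B$ for all $P$ in the class.*

*(b) If $B\le\kappa_1(\gamma)\sqrt{nd}$, there are a pool and finitely many $B$-equivalent priors with two properties. Under each prior, Delta-Hull run with that prior has expected utility at least $(1-\gamma)B$. Every learner, after any number of training campaigns, has expected utility at most $\gamma B$ in a fresh campaign under one of the priors.*

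Theorems 2 and 3 are proved in Appendices A.3 and A.4. The failure in part (b) is separate from planning depth, because greedy search is already nearly optimal there. The learner fails because its feedback cannot tell it which candidates are likely to be stable.

## 4 The Audit and Its Uses

**Algorithm 1** Search followed by an audit

**Require:** search policy $\pi$, audit size $q$, accuracy $\epsilon$
1. Run $\pi$ and record $S$ and $F$.
2. Query a uniform $q$-subset $Q$ of $C\setminus S$.
3. Compute $\widehat Z$ from Eq. (4).
4. **Return** $\widehat T=F-\widehat Z$.

**Choosing the weights.** Put $\phi=\sum_ka_k\sigma_k^m$ and $\psi=\sum_ka_k\sigma_k^q$. Weights can be computed in advance from the linear program

$$\min_a\ \sum_i|\psi(i)|\quad\text{subject to}\quad\phi(d)=1,\quad\sum_{w>d}|\phi(w)|\le\epsilon.\tag{7}$$

The proof of Theorem 1 shows that any feasible solution satisfies Eq. (5), with its objective value in place of the exponential. Our cost measure is the number of energy queries. Evaluating Eq. (4) directly may take exponentially many hull computations.

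**Panels of systems.** The audit's only randomness is its own, so the systems need not share a pool or a prior. Suppose $N$ fixed systems are audited independently, each with $|S|\le b$ and magnitude factor at most $W$ in Eq. (5). By Hoeffding's inequality, with probability at least $1-\delta$ the panel means of $\widehat T$ and $T$ differ by at most

$$\epsilon\cdot\operatorname{mean}(F-T)+bW\sqrt{2\ln(2/\delta)/N}.$$

The proof treats each selected candidate separately. It therefore also covers scores that are affine in the terminal labels, such as the Brier score of selected actions.

## 5 An Example at the MatPES Scale

The benchmark of Anonymous (2027) has a median pool of 24 candidates and a budget of six. The constants in Theorem 1 are too large for that size, but non-identification already occurs there.

Take a target with negative energy and 23 competitors at the same composition. A uniformly chosen set of $w$ competitors has an energy low enough to revoke the target, and the others have a high energy. Give each $w$ in $\Omega=\{0,1,3,7,12,17,21,23\}$ the weight $\prod_{u\in\Omega\setminus\{w\}}|w-u|^{-1}$. Let one prior draw $w$ from $\{0,3,12,21\}$ and another from $\{1,7,17,23\}$, in proportion to these weights.

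A seventh divided difference annihilates polynomials of degree at most six. The probability of any six-coordinate event is such a polynomial in $w$, so the priors are 6-equivalent. Yet the target's terminal probability is about $0.258$ under the first and $0$ under the second.

This does not affect the benchmark's retrospective scores, which use completed pools. It shows that six-query logs could replace those pools only under modelling assumptions. A Gaussian prior, for example, is determined by its pairwise marginals.

## 6 Related Work

The theory of active search mainly studies the loss from limited planning under a known prior (Garnett et al., 2012; Jiang et al., 2017). Anonymous (2027) separates feedback from reward and introduces the revocation count studied here. Our question concerns the information available when the prior is unknown.

Approximate inclusion–exclusion asks what small intersections determine about a union (Linial & Nisan, 1990; Kahn et al., 1996) or about another symmetric function of events (Sherstov, 2008; de Wolf, 2008). The closest learning result is that of Chierichetti et al. (2024). They show that slates of size $\Theta(\sqrt n)$ determine a random utility model to constant error, which corresponds to a single composition. For symmetric Boolean functions, trade-offs of the shape of Eq. (6) appear in Bogdanov et al. (2019) and Huang & Viola (2022). Our lower bounds use the degree bounds from this literature and their dual interpretation (Bogdanov et al., 2016). The new conclusion is that hull labels, whose competitors interact in arbitrary geometric positions, are exactly as hard as counting to $d$, up to constants.

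The basis count behind Proposition 1 is due to Clarkson (1993) and Gärtner & Welzl (2001). Brise & Gärtner (2011) study the associated partitions of the cube. Signed extrapolation from subsamples goes back at least to Good & Toulmin (1956) and underlies population recovery (Polyanskiy et al., 2017). The operator in Appendix A.2 is the classical difference operator of the Hahn polynomials.

Quantum algorithms also yield identification budgets, because the acceptance probability after $t$ queries is a sum of functions of $2t$ coordinates (Beals et al., 2001). Apers & Gribling (2023) obtain $\widetilde O(d\sqrt n)$ row queries for approximate linear programming. Senge (2026) reports $\widetilde O(d^2\sqrt n)$ queries for general LP-type problems. For the special case of bipartite perfect matching, Beniamini (2020) reaches the square root of constraints times dimension, up to logarithmic factors, by approximating an exact expansion term by term. Theorem 1 gives degree $O(\sqrt{nd})$ for every hull label, with no logarithmic factor and no dependence on numerical precision. It does not give a quantum algorithm.

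## 7 Conclusion

Energy feedback determines expected hull reward once each campaign makes on the order of $\sqrt{nd}$ queries. Well below that budget, experience may give no useful guidance about where to search. Above it, a random audit evaluates any policy without a model, using $\exp(\Theta(nd/B))$ systems at constant accuracy.

For comparison, $O(\epsilon^{-2})$ completed pools suffice to estimate a terminal probability. When the aim is to check a model without trusting it, a few completed pools can therefore be worth exponentially many short campaigns. The leading constant in the threshold remains open.

## A Additional Results and Proofs

### A.1 The revocation profile

*Proof of Proposition 1.* For $G\subseteq H\subseteq U$, write $[G,H]=\{A:G\subseteq A\subseteq H\}$. We partition $2^U$ into such intervals, with $\rho$ constant on each, and then count them.

**Perturbation.** Let $I=\mathcal R^0\cup(S\setminus\{x\})$. Let $v(A)$ be the value of the program in Eq. (1) at $c_x$ with phases $I\cup A$, so that $\rho(A)=\mathbf 1\{v(A)<e_x-\tau\}$. There are finitely many $A$. Hence some $t$ slightly below $e_x-\tau$ satisfies $\rho(A)=\mathbf 1\{v(A)<t\}$ and $v(A)\ne t$ for all $A$.

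The value is 1-Lipschitz in the energies, since $\sum_z\lambda_z=1$. It is also continuous in $c\in\Delta$, since by duality it is a maximum of finitely many linear functions. We may therefore perturb $c_x$ to $c'\in\Delta$, and all energies (including those of the references) to $e'$, without changing any comparison with $t$. Choose the perturbation outside finitely many hyperplanes, so that:

- (i) $c'$ is not in the linear span of fewer than $d$ compositions;
- (ii) no $\mu\in\mathbb R^d$ satisfies $\mu\cdot c_z=e'_z$ for $d+1$ phases.

**Partition.** A *basis* $\mathcal B$ is a set of $d$ phases with linearly independent compositions whose cone contains $c'$. By (i), all $d$ coefficients are positive. Define $\mu_{\mathcal B}$ by $\mu_{\mathcal B}\cdot c_z=e'_z$ for $z\in\mathcal B$. Call $\mathcal B$ *optimal for $A$* if $\mathcal B\subseteq I\cup A$ and $\mu_{\mathcal B}\cdot c_z\le e'_z$ for all $z\in I\cup A$.

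The program is feasible and bounded and has full row rank, so an optimal basis exists. By (ii), its inequalities are strict outside $\mathcal B$, so every optimal solution is supported in $\mathcal B$. The solution of any other optimal basis has support equal to that basis. Thus the optimal basis is unique.

The sets $A$ for which a given $\mathcal B$ is optimal, if there are any, form the interval

$$\big[\mathcal B\cap U,\ \{z\in U:\mu_{\mathcal B}\cdot c_z\le e'_z\}\big].$$

On this interval the perturbed value is $\mu_{\mathcal B}\cdot c'$, so $\rho$ is constant. These intervals partition $2^U$ and have $|G|\le d$.

**Counting.** Whenever $|G|<d$ and $G\neq H$, pick $z\in H\setminus G$ and split $[G,H]$ into $[G\cup\{z\},H]$ and $[G,H\setminus\{z\}]$. When no split remains, the intervals with $|G|=d$ partition the subsets of size at least $d$.

For $d\le w\le m$, let $N_w$ count those intervals with $|H\setminus G|=m-w$. Each contains $\binom{m-w}{k-d}$ sets of size $k$, so

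$$\sum_{w=d}^mN_w\binom{m-w}{k-d}=\binom mk,\qquad d\le k\le m.$$

Read in the order $k=m,m-1,\dots,d$, this system is triangular with unit diagonal. Since Eq. (2) sums to one, its unique solution is $N_w=\binom{w-1}{d-1}$.

Let $\theta_w$ be the mean of $\rho$ over these $N_w$ intervals. Summing $\rho$ over the $k$-subsets gives Eq. (3). The single interval with $w=d$ contains $U$, so $\theta_d=\rho(U)$. □

### A.2 Bias and magnitude of the audit

Assume the hypotheses of Theorem 1. They imply $m\ge K\ge25\Lambda$ and $\Lambda\ge d+1$. On functions on $[m]$, and likewise on $[q]$, use the inner product

$$\langle f,g\rangle=\sum_ww(w+1)f(w)g(w).$$

Since $\sum_{w\ge s}1/(w(w+1))\le1/s$, Cauchy–Schwarz gives

$$\sum_{w\ge s}|f(w)|\le\|f\|/\sqrt s.\tag{A.1}$$

Let $\mathcal P$ denote the polynomials of degree less than $K$.

**Lemma 1 (Endpoint polynomial).** *There is $\phi\in\mathcal P$ with $\phi(w)=0$ for $1\le w<d$, with $\phi(d)=1$, and with*

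$$\sum_{w=d+1}^m|\phi(w)|\le\epsilon,\qquad\|\phi\|\le2\sqrt{d(d+1)}.$$

*Proof.* Define

$$(\mathcal Lf)(w)=(w+2)(m-w)\big(f(w)-f(w+1)\big)+(w-1)(m-w+1)\big(f(w)-f(w-1)\big).$$

Values outside $[m]$ have coefficient zero. Summation by parts gives

$$\langle f,\mathcal Lg\rangle=\sum_{w=1}^{m-1}w(w+1)(w+2)(m-w)\big(f(w)-f(w+1)\big)\big(g(w)-g(w+1)\big),$$

so $\mathcal L$ is self-adjoint and positive semidefinite. Expanding shows that $\mathcal Lw^k=k(k+3)w^k+{}$lower terms. The orthogonal polynomial of degree $k$ is therefore an eigenvector with eigenvalue $k(k+3)$. If $\Pi$ is the orthogonal projection onto $\mathcal P$, it follows that

$$\|f-\Pi f\|\le K^{-2\Lambda}\|\mathcal L^\Lambda f\|.\tag{A.2}$$

Let $\mathcal V_s$ be the space of functions supported on $[s]$. The two coefficients in $(\mathcal Lf)(w)$ sum to at most $(2w+1)m$. Using $(a-b)^2\le2a^2+2b^2$ in the quadratic form, for $g\in\mathcal V_{d+\Lambda}$ we obtain

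$$\langle g,\mathcal Lg\rangle\le2\big(2(d+\Lambda)+1\big)m\|g\|^2\le8\Lambda m\|g\|^2.$$

Thus the compression of $\mathcal L$ to $\mathcal V_{d+\Lambda}$ has norm at most $8\Lambda m$. Because $\mathcal L\mathcal V_s\subseteq\mathcal V_{s+1}$, for $f\in\mathcal V_d$ all of $f,\mathcal Lf,\dots,\mathcal L^\Lambda f$ lie in $\mathcal V_{d+\Lambda}$. Eq. (A.2) now yields

$$\|f-\Pi f\|\le(8/25)^\Lambda\|f\|\le e^{-\Lambda}\|f\|,\qquad f\in\mathcal V_d.\tag{A.3}$$

In particular $\langle f,\Pi f\rangle\ge\frac12\|f\|^2$ on $\mathcal V_d$, so the compression of $\Pi$ to $\mathcal V_d$ has an inverse of norm at most 2. The point mass at $d$ has norm $\sqrt{d(d+1)}$. Hence there is $f\in\mathcal V_d$ with $\|f\|\le2\sqrt{d(d+1)}$ such that $\phi=\Pi f$ agrees with this point mass on $[d]$. Also $\|\phi\|\le\|f\|$.

For $w>d$ we have $\phi(w)=(\Pi f-f)(w)$. By Eqs. (A.1) and (A.3),

$$\sum_{w>d}|\phi(w)|\le2\sqrt d\,e^{-\Lambda}\le2\sqrt d\,e^{-d}\epsilon\le\epsilon.\qquad□$$

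**Lemma 2 (Cost of undoing subsampling).** *For any $a_d,\dots,a_K$, the functions $\phi=\sum_ka_k\sigma_k^m$ on $[m]$ and $\psi=\sum_ka_k\sigma_k^q$ on $[q]$ satisfy $\|\psi\|\le e^{3K^2/q}\|\phi\|$.*

*Proof.* The probability that the $i$-th smallest member of a uniform $q$-subset of $[m]$ equals $w$ is

$$t(i,w)=\binom{w-1}{i-1}\binom{m-w}{q-i}\Big/\binom mq.$$

Put $(\mathcal Sf)(w)=\sum_it(i,w)f(i)$. A uniform $k$-subset of a uniform $q$-subset is uniform, so $\mathcal S\sigma_k^q=\sigma_k^m$ and $\mathcal S\psi=\phi$. The adjoint is

$$(\mathcal S^*g)(i)=\frac1{i(i+1)}\sum_wt(i,w)\,w(w+1)\,g(w).$$

Write $w^{\overline s}=w(w+1)\cdots(w+s-1)$. The two forms of Vandermonde's identity give

$$\sum_it(i,w)\binom{i-1}j=\binom{w-1}j\frac{\binom{m-1-j}{q-1-j}}{\binom mq},\qquad\sum_wt(i,w)\,w^{\overline s}=i^{\overline s}\,\frac{\binom{m+s}{q+s}}{\binom mq}.$$

Let $0\le j<K$. By the first identity, $\mathcal S$ preserves degree $j$ and multiplies the leading coefficient by $\prod_{l=0}^j\frac{q-l}{m-l}$. Apply the second with $s=j+2$ to $g(w)=(w+2)^{\overline j}$. It shows that $\mathcal S^*$ preserves degree $j$ and multiplies the leading coefficient by $\prod_{l=1}^{j+2}\frac{m+l}{q+l}$.

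The self-adjoint operator $\mathcal S^*\mathcal S$ is therefore triangular on $\mathcal P$, with eigenvalues

$$\frac{m+j+2}{q+j+2}\prod_{l=0}^j\frac{(q-l)(m+l+1)}{(m-l)(q+l+1)}\ \ge\ \frac1\Gamma,\qquad\Gamma=\prod_{l=0}^{K-1}\frac{q+l+1}{q-l}.$$

If $q\ge2K$, the $l$-th factor of $\Gamma$ is at most $\exp(2(2l+1)/q)$, so $\Gamma\le e^{2K^2/q}$. If $q<2K$, then $\Gamma\le\binom{2q}q\le4^q\le e^{6K^2/q}$. Since $\psi\in\mathcal P$, in both cases

$$\|\phi\|^2=\langle\psi,\mathcal S^*\mathcal S\psi\rangle\ge e^{-6K^2/q}\|\psi\|^2.\qquad□$$

*Proof of Theorem 1.* The function $\sigma_k^m$ is $\binom{w-1}{d-1}$ times a polynomial of degree exactly $k-d$. Hence $\sigma_d^m,\dots,\sigma_K^m$ span the members of $\mathcal P$ that vanish on $[d-1]$. Let the $a_k$ be the coefficients of the polynomial $\phi$ from Lemma 1, and let $\psi=\sum_ka_k\sigma_k^q$.

Split $\widehat Z=\sum_{x\in S}\widehat Z_x$ according to the terms of $Z$. By monotonicity, the term of $x$ is identically zero unless $x$ is one of the $F-T$ revoked candidates. For a revoked candidate, the term is $\rho(A)=1-Y_x(S\cup A)$, and $\rho(U)=1$. Proposition 1 applied to $U$ gives

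$$\mathbb E_Q\widehat Z_x=\sum_w\theta_w\phi(w)=1+\sum_{w>d}\theta_w\phi(w)\in[1-\epsilon,1+\epsilon].$$

Proposition 1 applied to $Q$ gives $\widehat Z_x=\sum_{i=d}^q\theta'_i\psi(i)$ with $\theta'_i\in[0,1]$. By Eq. (A.1) and the two lemmas,

$$|\widehat Z_x|\le\|\psi\|/\sqrt d\le2\sqrt{d+1}\,e^{3K^2/q}\le e^{4K^2/q}\le e^{144m\Lambda/q}.$$

The last two steps use $K^2/q\ge25d$ and $K\le6\sqrt{m\Lambda}$. Summing over the revoked candidates proves Eq. (5). □

### A.3 Hulls that count

**Lemma 3 (Counting construction).** *Let $d\ge2$, $1\le r\le d$ and $n\ge J(b+2M)$. There is an $n$-candidate pool with $J$ sites, each holding $b$ targets and $M$ pairs of competitors, whose energies depend on bits $\xi\in\{0,1\}^{J\times M}$ as follows.*

- *The energy of each member of pair $(j,i)$ is an injective function of $\xi_{j,i}$. All other energies are constant.*
- *The targets at site $j$ are stable exactly when $\sum_i\xi_{j,i}<r$.*
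- *Only targets and members of active pairs, meaning those with $\xi_{j,i}=1$, can be stable.*

*Proof.* Choose orthonormal vectors $u_0,\dots,u_{r-2}\in\mathbb R^d$ with coordinate sum zero, and put $v_i=\sum_{s=0}^{r-2}i^su_s$ for $i\in[M]$. As $y$ ranges over $\mathbb R^d$, the map $i\mapsto y\cdot v_i$ ranges over all polynomials of degree at most $r-2$. Consequently the system

$$y\cdot v_i=i^{r-1},\qquad i\in I,\tag{A.4}$$

has a solution $y_I$ exactly when $|I|<r$.

Let $g(c)=\|c\|_2^2-1$, which is nonpositive on $\Delta$ and zero at the elements. Choose distinct points $z_1,\dots,z_J$ in the relative interior of $\Delta$. The tangent plane at $z_j$ is $g_j(c)=g(c)-\|c-z_j\|_2^2$. For a small $\eta>0$, define the candidates as follows.

- Targets at site $j$ have composition $z_j$ and energy $g(z_j)+\tau$.
- The members of pair $(j,i)$ have compositions $c^\pm=z_j\pm\eta v_i$. Their energies are $g_j(c^\pm)\pm\eta^2i^{r-1}$ if the pair is active, and $1+\tau$ otherwise.
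- All remaining candidates have arbitrary compositions and energy $1+\tau$.

A candidate with energy $1+\tau$ is unstable, because $\ell_A\le0$.

By duality, a target at site $j$ is stable exactly when some affine function through $(z_j,g(z_j))$ lies weakly below all other phases. Write such a function as $h(c)=g_j(c)+\eta\,y\cdot(c-z_j)$. The two inequalities for an active pair $(j,i)$ together say that $y\cdot v_i=i^{r-1}$. If the active set $I$ at site $j$ has $|I|\ge r$, no such $h$ exists.

If $|I|<r$, take $y=y_I$. The active pairs at site $j$ lie on $h$, and the targets there lie $\tau$ above it. As $\eta\to0$, the height of every other phase above $h$ tends to a positive limit. This limit is $\|c-z_j\|_2^2$ for an element $c$, at least $\|z_{j'}-z_j\|_2^2$ for a target or active competitor at a site $j'\ne j$, and at least 1 for a phase of energy $1+\tau$. There are finitely many cases, so one small $\eta$ works for all of them. It also keeps all compositions in $\Delta$ and all active energies negative. □

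Let $\mathrm{Thr}_r(\xi)=\mathbf 1\{\sum_i\xi_i\ge r\}$ on $\{0,1\}^M$. Let $\deg_\epsilon f$ be the least degree of a real polynomial within $\epsilon$ of $f$ at every point of the cube. We use one published result (Paturi, 1992; de Wolf, 2008, Theorem 1): for $1\le r\le M/2$ and $2^{-M}\le\epsilon\le1/3$,

$$\deg_\epsilon\mathrm{Thr}_r=\Omega\Big(\sqrt{Mr}+\sqrt{M\ln(1/\epsilon)}\Big),\tag{A.5}$$

with an absolute implied constant.

**Lemma 4 (Indistinguishable counts).** *Let $k\ge0$ be an integer.*

*(a) There is an absolute $\kappa_0\in(0,1]$ with the following property. If $M\ge2$, $\epsilon\le1/3$, $r=\min\{d,\lfloor M/2\rfloor\}$ and $k<\kappa_0\sqrt{M\min\{\Lambda,M\}}$, then two $k$-equivalent laws on $\{0,1\}^M$ give $\mathrm{Thr}_r$ means that differ by more than $2\epsilon$.*

*(b) For each $\delta\in(0,1)$ there is $\kappa_\delta>0$ with the following property. If $1\le r\le M/2$ and $k<\kappa_\delta\sqrt{Mr}$, then there are exchangeable $k$-equivalent laws $\nu_0,\nu_1$ with $\mathbb E_{\nu_0}\mathrm{Thr}_r<\delta$ and $\mathbb E_{\nu_1}\mathrm{Thr}_r>1-\delta$.*

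*Proof.* Suppose $\deg_\epsilon f>k$. Duality gives a function $\chi$ orthogonal to all polynomials of degree at most $k$, with $\sum|\chi|=1$ and $\sum\chi f>\epsilon$. Twice its positive part and twice its negative part are $k$-equivalent probability laws, and their means of $f$ differ by more than $2\epsilon$.

For (a), apply Eq. (A.5) at accuracy $\max\{\epsilon,2^{-M}\}$. It gives $\deg_\epsilon\mathrm{Thr}_r=\Omega(M)$ if $r<d$ or $\epsilon<2^{-M}$, and $\Omega(\sqrt{M\Lambda})$ otherwise.

For (b), Weierstrass's theorem gives a polynomial that is within $1/3$ of 0 on $[-\frac12,\frac{1-\delta}2]$ and within $1/3$ of 1 on $[\frac{1+\delta}2,\frac32]$. Its degree depends only on $\delta$. Composing with it and using Eq. (A.5) shows that $\deg_{(1-\delta)/2}\mathrm{Thr}_r\ge\kappa_\delta\sqrt{Mr}$. Duality then gives means that differ by more than $1-\delta$. Averaging both laws over coordinate permutations makes them exchangeable. □

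### A.4 Proofs of the thresholds

In the proof of Theorem 2, take $\kappa_1\le\kappa_0/48$ and put $M=\lfloor(n-1)/2\rfloor$. Since $1\le B\le\kappa_1n$, we have $n\ge48$, $M\ge n/3$ and $B\le\kappa_0M/16$. The lower bounds use Lemma 3 with $J=b=1$, and $x$ is the target.

*Proof of Theorem 2(a).* The hypotheses give $B<\kappa_0\sqrt{M\min\{\Lambda,M\}}$. Draw the bits from the two laws of Lemma 4(a) with $k=B$. Each energy depends on at most one bit, so the induced priors are $B$-equivalent. Since $Y_x=1-\mathrm{Thr}_r(\xi)$, their values of $p_P(x)$ differ by more than $2\epsilon$. □

*Proof of Theorem 2(b), upper bound.* In each campaign, query $x$ and apply Theorem 1 with $S=\{x\}$, $q=B-1$ and accuracy $\epsilon/2$. For large $\kappa_2$ its hypothesis holds. The estimate $F-\widehat Z$ has bias at most $\epsilon/2$ and magnitude at most $W=e^{O(n\Lambda/B)}$. By Chebyshev's inequality, averaging $\lceil12W^2/\epsilon^2\rceil$ campaigns suffices. Finally, $1/\epsilon\le e^{n\Lambda/B}$. □

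*Proof of Theorem 2(b), lower bound.* We hide a smaller hard instance at random positions. Take $\kappa_2\ge1$ and set

$$L_0=\Big(\frac{\kappa_0M}{16B}\Big)^2\Lambda,\qquad L=\lceil L_0\rceil,\qquad k=\lceil\kappa_0\sqrt{L\Lambda}\,\rceil.$$

From $\sqrt{M\Lambda}\le B\le\kappa_0M/16$ we get $\Lambda\le L_0\le M/256$, so $\Lambda\le L\le2L_0\le M$. Lemma 4(a) provides two $(k-1)$-equivalent laws on $\{0,1\}^L$ and a threshold $r\le d$.

Draw a string from one of these laws. Place it by an independent uniform injection $[L]\to[M]$, and set all other bits to zero. Through Lemma 3, this defines two priors whose values of $p_P(x)$ differ by more than $2\epsilon$.

Fix a deterministic strategy for one campaign. Augment its transcript by recording whether each inspected bit was planted and, if so, its index in $[L]$. Call the first inspection of a planted bit a *hit*. The probability of an augmented transcript is the product of a factor for the injection and a factor for the values at the hit indices. With fewer than $k$ hits, both factors agree under the two priors.

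Given the past, each query is a hit with probability at most $L/(M-B)\le2L/M$. Moreover,

$$\frac{BL}{Mk}\le\frac{B}{\kappa_0M}\sqrt{\frac{2L_0}\Lambda}=\frac{\sqrt2}{16}.$$

The probability of $k$ or more hits is therefore at most

$$\binom Bk\Big(\frac{2L}M\Big)^k\le\Big(\frac{2eBL}{Mk}\Big)^k\le2^{-k}.$$

The two transcript laws of one campaign are thus within $2^{-k}$ in total variation. Condition on the learner's random seed and couple the campaigns in turn. This bounds the distance after $N$ campaigns by $N2^{-k}$.

An estimator that succeeds with probability $2/3$ under both priors requires distance at least $1/3$, so $N\ge2^k/3$. Finally, $k\ge\kappa_0\sqrt{L_0\Lambda}\ge\kappa_0^2n\Lambda/(48B)$ and $n/B\ge1/\kappa_1$. For sufficiently small $\kappa_1$, this gives $N\ge e^{\kappa_1n\Lambda/B}$. □

*Proof of Theorem 3(a).* Take $\epsilon=\gamma/8$ and $q=\lceil5\sqrt{n\Lambda}\,\rceil$. For large $\kappa_2(\gamma)$ we have $q\le\gamma B/4$. Put $b=B-q$.

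Any $b$-query policy $\pi$ leaves at least $q$ candidates unqueried. Following it with an audit of size $q$ gives a campaign of budget $B$. The mean of $F-\widehat Z$ is therefore constant on each $B$-equivalence class. By Theorem 1, this mean is within $\epsilon B$ of $V^\pi(P)$. Hence $|V^\pi(P)-V^\pi(P')|\le2\epsilon B$ for all $P,P'$ in the class and all $b$-query policies $\pi$.

Fix one prior in the class, and choose a $b$-query policy $\pi$ within $\gamma B/4$ of optimal for it. For every $P$ in the class,

$$V^\pi(P)\ge V_b^\star(P)-4\epsilon B-\gamma B/4\ge V_B^\star(P)-q-3\gamma B/4\ge V_B^\star(P)-\gamma B.$$

The middle step holds because the last $q$ queries of any policy earn at most $q$. Appending $q$ arbitrary queries to $\pi$ cannot reduce its utility. □

*Proof of Theorem 3(b).* Set

$$J=\lceil4/\gamma\rceil,\qquad\delta=\frac\gamma{8J},\qquad M=\Big\lfloor\frac n{4J}\Big\rfloor,\qquad r=\min\{d,\lfloor\gamma M/16\rfloor\}.$$

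Since $d\le n$, the hypothesis gives $1\le B\le\kappa_1(\gamma)n$. For small $\kappa_1(\gamma)$, the pool is therefore large, and $M/n$ and $r/d$ are bounded below in terms of $\gamma$. Decreasing $\kappa_1(\gamma)$ further ensures that $B\le M/2$ and $B<\kappa_\delta\sqrt{Mr}$.

Use Lemma 3 with $b=B$ and Lemma 4(b) with $k=B$, and draw the sites independently. Under $P_j$, for $j\in[J]$, site $j$ has law $\nu_0$ and every other site has law $\nu_1$. Under an auxiliary prior $P_0$, all sites have law $\nu_0$. These $J+1$ priors are $B$-equivalent.

Under $P_j$, the $B$ targets at site $j$ share one label, which equals 1 with probability greater than $1-\delta$. At every step, one of them is still unqueried. Delta-Hull's choice has posterior success probability at least that of this target. Taking expectations and summing over the steps gives utility at least $(1-\delta)B\ge(1-\gamma)B$.

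Now fix a learner. Its whole transcript, including the fresh campaign, has the same law under $P_0,\dots,P_J$. Choose $j$ so that the expected number of fresh-campaign queries to targets at site $j$ is at most $B/J$. Under $P_j$, its utility has three sources.

1. *Targets at site $j$* contribute at most $B/J\le\gamma B/4$.
2. *Targets at other sites* are all unstable except with probability at most $J\delta$. They contribute at most $\gamma B/8$.
3. *Active competitors* contribute at most the number of them that are queried. This number is a function of the transcript, so its mean can be computed under $P_0$. Condition on the number of active pairs at each site of the fresh system. Except with probability $J\delta$, all these numbers are below $r$. In that case, by exchangeability, each newly inspected bit is 1 with conditional probability at most $r/(M-B)\le\gamma/8$. Each such bit accounts for at most two queries. The contribution is at most $\gamma B/4+\gamma B/8$.

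The three contributions sum to at most $3\gamma B/4<\gamma B$. □
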